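# Deciding Boundedness and Global Stability in Gradient Systems and Their Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that boundedness of all trajectories is decidable for gradient systems whose potential is a polynomial with rational coefficients. The result extends to cascades of such systems, in which each potential may depend on time and on the earlier blocks. For this class we also decide forward completeness, global attractivity, eventual avoidance of a semialgebraic set and, in the time-invariant case, global asymptotic stability. In fixed dimension and degree, each property is a semialgebraic condition on the coefficients. We obtain no bound on the running time. The Euclidean metric is essential: when the dimension is part of the input, boundedness is undecidable for gradient systems in rational metrics that are uniformly and arbitrarily close to it.

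## 1. Introduction

Gradient systems $\dot x=-\nabla V(x)$ model overdamped mechanical systems, potential-field motion planning and the training of parametric models. When such systems drive one another in series, the result is a *gradient cascade*

$$\dot x_i=-\nabla_{x_i}V_i(t,x_1,\dots,x_i),\qquad x_i\in\mathbb R^{n_i},\quad i=1,\dots,N. \tag{1}$$

Every scalar equation is a gradient equation, so this class contains all triangular polynomial systems.

The central qualitative question about these systems is whether their trajectories are bounded. A bounded trajectory of a polynomial gradient system converges [15], and boundedness is therefore a standing hypothesis in nonconvex optimization [10]. It is also the obstacle to global stability of cascades. In $\dot x_1=-x_1$, $\dot x_2=-x_2+x_1x_2^2$, each block is globally stable in isolation, yet some solutions blow up.

Ahmadi, Majumdar and Tedrake [1] proved that boundedness and nine other properties are NP-hard. Their hard instances for boundedness are gradient systems, and they left decidability open. For general polynomial vector fields, Arnold's question on deciding stability [2] has since been answered in the negative, by Korda [11] for Lyapunov stability and by Shevchenko, Liu and Liu [19] for asymptotic stability. We show that on gradient systems the answer for boundedness is positive.

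The difficulty is that an escaping trajectory may follow a ridge that narrows as it goes to infinity, and may disappear under arbitrarily small perturbations. Our approach is to prove that every trajectory of (1) lies in a *Hardy field*, that is, a field of germs of real functions at $+\infty$ that is closed under differentiation. Aschenbrenner, van den Dries and van der Hoeven [3], [4] have shown that solvability of differential equations in Hardy fields is decidable.

The Hardy field property is classical when all blocks are scalar [18]. For a convergent trajectory of a single time-independent potential, it is essentially the finiteness conjecture of Moussu and Kurdyka [13]. Proofs of that conjecture appeared recently in [21], [22], and the direction of escaping trajectories is studied in [6]. We claim no priority for non-oscillation of a single time-independent gradient system. Our algorithms need it for unbounded, time-varying and cascaded systems, so we give a proof that does not rely on those papers. Its use of polar coordinates and normalized energies comes from Kurdyka, Mostowski and Parusiński [13].

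Section 2 collects four estimates, and Section 3 proves the Hardy field property. Section 4 shows that the following are decidable for polynomial gradient cascades:

- boundedness of trajectories,
- forward completeness,
- global attractivity of the origin,
- eventual collision avoidance,
- global asymptotic stability (time-invariant case),
- existence of controller gains, in a given semialgebraic family of cascades, that achieve these properties.

The input is the list of block sizes and the rational coefficients of the potentials. Section 5 shows that boundedness becomes undecidable once the metric is perturbed.

## 2. A few preliminaries on definable functions

*Definable* means definable, with real parameters, in the real field expanded by restricted analytic functions and all real powers. This structure contains the semialgebraic sets. It is o-minimal, and each definable function of one variable is eventually zero or asymptotic to some $cw^l$ [17]. We freely use cell decomposition, definable choice and uniform finiteness [7]. A definable set with empty interior is called *thin*. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when also $g\lesssim f$. The symbol $\nabla$ denotes the gradient in the state variable, taken intrinsically on a sphere.

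The *preparation theorem* [9] states that the domain of a definable function $f(v,w)$, $w\in\mathbb R$, is a finite union of definable sets on each of which
$$f=a(v)\,|w-c(v)|^l\,U(v,w),$$
with $a,c$ definable, $l\in\mathbb R$ and $\frac12<U<2$.

We also use the following *absence of logarithms*. If $\partial_wf\asymp a(v)/w>0$ uniformly on a definable family of intervals, then the ratio of their endpoints is bounded. Otherwise, a limit of $(f(v,w_0w)-f(v,w_0))/a(v)$ along a definable curve of pairs $(v,w_0)$ would be a definable function of order $\log w$.

In Lemmas 2.1 and 2.3, $X$ is a closed ball or the unit sphere in $\mathbb R^m$. The function $F(v,z)$ is definable and $C^1$ for $v$ in an open set and $z$ near $X$. The first lemma is a uniform gradient inequality, proved by the talweg method of [12], [5].

**Lemma 2.1.** *There are $\alpha\in(0,1)$ and finitely many definable functions $c_j(v)$ and $d_j(v)>0$ with the following property, where $\kappa(x)=\min(x,1/x)^\alpha$. For all $v$ and all $z\in X$, either $F=c_j$ for some $j$, or*
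$$1\lesssim|\nabla F|\sum_j\frac{\kappa(|F-c_j|/d_j)}{|F-c_j|}.$$
*In particular, $\min_j|F-c_j|\lesssim|\nabla F|$.*

*Proof.* Let $z(v,w)$ be a definable minimizer of $|\nabla F|$ on the level set $F(v,\cdot)=w$ in $X$. Outside finitely many values of $w$, which we include among the $c_j$, differentiation gives $1\le|\nabla F||\partial_wz|$. So it suffices to bound each component of $\partial_wz$ by the displayed sum.

By preparation, on each of finitely many intervals such a component has size $\asymp a(v)x^{l-1}$, where $x=|w-c(v)|$ ranges over $(d_-,d_+)$. Its integral is bounded because $X$ is.

Where $d_+/d_-$ is at most a constant, the component is $O(1/\text{length})$, so we take an endpoint and the length of the interval as $(c_j,d_j)$. By absence of logarithms, this covers $l=0$. Where $d_+>2d_-$ and $l>0$, we have $ad_+^l\lesssim1$, and the pair $(c,d_+)$ works. For $l<0$, the pair $(c,d_-)$ works. ∎

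**Lemma 2.2.** *Let $M$ be a bounded definable $C^1$ submanifold of a Euclidean space. Let $G(v,z)$ be bounded, definable and $C^1$ on an open subset of $\mathbb R^k\times M$. There are finitely many bounded definable functions $e_j(v)$ such that, for $v$ outside a thin set and all $z$ and $w\in\mathbb R^k$,*
$$|\partial_vG\cdot w|\le(1+|\nabla G|)\sum_j|de_j(v)\cdot w|.$$

*Proof.* Let $S(v)$ be the set of covectors $\partial_vG/(1+|\nabla G|)$ as $z$ varies. Along any $C^1$ section $z(v)$,
$$\partial_vG=d\,[G(v,z(v))]-\nabla G\cdot dz(v). \tag{2}$$

Suppose $S(v)$ is unbounded on an open set. Choose definably $z(v,\tau)$ giving a covector of norm at least $\tau$. This map is $C^1$ on $Q\times(\tau_0,\infty)$ for some box $Q$, and (2) gives
$$\tau\le|\partial_v[G(v,z(v,\tau))]|+|\partial_vz(v,\tau)|.$$
The functions being differentiated are bounded and have boundedly many intervals of monotonicity on each line. The integral of the right side over $Q$ is therefore bounded in $\tau$, a contradiction.

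So $S(v)$ is bounded outside a thin set. Choose definable sections whose covectors form a basis of the span of $S(v)$, with at least half the supremal volume. By Cramer's rule, each member of $S(v)$ is a combination of these with coefficients of size at most $2$. Apply (2) to these sections. ∎

**Lemma 2.3.** *There are $\eta_0>0$, a thin set $B$ and finitely many bounded definable functions $e_j(v)$, depending only on $F$ and $X$, with the following property. Let $\varepsilon>0$, and let the curves $v(t)\notin B$ and $z(t)\in X$ satisfy*
$$|\dot z+\nabla F|+\sum_j\Big|\frac d{dt}e_j(v)\Big|\le a(t)+\eta_0|\nabla F|$$
*on an interval $I\subset[0,\infty)$. Suppose each $d_j(v(t))$ is either at most $e^{-2\varepsilon t}$ throughout $I$, or at least $e^{-\varepsilon t/2}$ throughout $I$. Then $\int_I|\nabla F|\,dt$ is bounded in terms of $F$, $X$, $\varepsilon$ and $\int_Ia^2e^{\varepsilon t}dt$ alone.*

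*Proof.* Put $\chi(x)=x^\alpha/(1+x^\alpha)$, so that $x\chi'(x)\asymp\kappa(x)$. For $(c,d)=(c_j,d_j)$ or $(c_j,1)$, and with $\xi=\zeta^{2/\alpha}$, define
$$\Phi_{c,d}(v,z,\zeta)=\operatorname{sign}(F-c)\Big[\chi\Big(\frac{|F-c|+\xi}{d}\Big)-\chi\Big(\frac\xi d\Big)\Big].$$
This function is bounded, and it is $C^1$ wherever $c$ and $d$ are. On the set $0<\xi<2\min(1,d^2)$ it satisfies $|\partial_\zeta\Phi_{c,d}|\lesssim1$. Applying Lemma 2.2 there, with state $(z,\zeta)$, gives the $e_j$ and $B$.

Now take $\xi=e^{-\varepsilon t}$. Let $\Phi$ be the sum over all pairs $(c_j,1)$ and over those pairs $(c_j,d_j)$ with $d_j\ge\xi^{1/2}$. Then $\nabla\Phi=P\nabla F$ with $0<P\lesssim1/\xi$.

If all $|F-c_j|\ge\xi$, Lemma 2.1 gives $P|\nabla F|\gtrsim1$, because each omitted pair has $\kappa(|F-c_j|/d_j)\le\kappa(|F-c_j|)$. Otherwise $P\gtrsim\xi^{\alpha-1}$. In both cases
$$|\nabla F|\lesssim P|\nabla F|^2+\xi^{1-\alpha}.$$
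For small $\eta_0$ it follows that
$$\begin{aligned}\dot\Phi&\le-P|\nabla F|^2+C(a+\eta_0|\nabla F|)(1+P|\nabla F|)+C|\dot\zeta|\\&\le-C'^{-1}|\nabla F|+C'\big(a+a^2/\xi+\xi^{1-\alpha}+|\dot\zeta|\big).\end{aligned}$$
Since $\Phi$ is bounded, integration finishes the proof. ∎

The last estimate is of the type used in [14].

**Lemma 2.4.** *For a definable function $f(u,\xi)$ there is a closed thin set $B$, outside which $f$ is $C^2$ and $|\nabla_\xi f|\lesssim|f|/\operatorname{dist}(\xi,B_u)$. Here $B_u$ is the fiber of $B$ over $u$.*

*Proof.* Prepare $f$ in each variable $\xi_i$. Let $B$ contain the boundaries of the pieces and the graphs of the centers $c$. Enlarge $B$ so that, outside it, $f$ is $C^2$ and the signs of $f$ and $\partial_i^2\log|f|$ are locally constant.

If $f(u,\xi)\ne0$, consider a coordinate segment centered at $\xi$ of half-length $\operatorname{dist}(\xi,B_u)/2$. On it, $\log|f|$ has bounded oscillation and is convex or concave. This bounds its derivative at $\xi$. ∎

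## 3. Non-oscillation of trajectories of gradient cascades

**Definition 1.** A $C^1$ curve $u:[t_0,\infty)\to\mathbb R^k$ is *non-oscillating* if it is eventually inside or eventually outside each definable set. In that case the germs $f(u(t))$, with $f$ definable, form an ordered field $K_u$.

**Theorem 3.1.** *Suppose the potentials in (1) are definable and $C^2$ for all large $t$ and all states. For every solution $x:[t_0,\infty)\to\mathbb R^n$, bounded or not, the curve $(t,x(t))$ is non-oscillating and $K_{(t,x)}$ is a Hardy field.*

The proof rests on one observation. If a trajectory is projected orthogonally onto a definable manifold, its normal coordinate again satisfies a gradient equation, up to an integrable rotation. Proposition 3.3 determines the size of this coordinate. Proposition 3.5 then argues by induction on the dimension of the manifold.

**Fields of germs.** All statements about germs refer to large $t$. Each element of $K_u$ is $C^1$ and has a limit in $[-\infty,\infty]$. By passing to coordinates on a cell of least dimension containing $u$, we always assume that $u$ avoids every thin set. A definable condition that holds at $u(t)$ then holds on an open definable set containing $u(t)$.

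The logarithms of positive elements of $K_u$, modulo bounded germs, form an ordered real vector space. Its dimension is the *rank* of $K_u$. If $u$ is a definable function of a curve in $\mathbb R^D$, the rank is at most $D$, by the valuation inequality [8].

**Definition 2.** A field $K=K_u$ is *tame* if it has a positive element $\psi$ such that the *clock* $s=\int\psi\,dt$ tends to infinity and, with $s$ as time:

- (T1) the derivative of each bounded element of $K$ belongs to
$$\mathcal N=\Big\{a:\int^\infty a^2e^{\alpha s}ds<\infty\text{ for some }\alpha>0\Big\};$$
- (T2) some positive $\ell\in K$ satisfies $\frac d{ds}\log\ell-1\in L^1\cap L^2$.

For example, $K_t$ is tame with $\psi=1/t$ and $\ell=t$. By (T1), every element tending to zero is $O(e^{-\alpha s})$ for some $\alpha>0$. By (T2), $\ell\asymp e^s$.

Members of $\mathcal N$ are integrable, and under a change of time we transform them as derivatives. With this convention $\mathcal N$ depends on $\psi$ only up to $\asymp$. Passing to the clock preserves gradient form, since it divides the potential by $\psi$. The data $\psi,s,\ell,\mathcal N$ carry the same index or prime as their field.

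**Lemma 3.2.** *Let $K_u$ satisfy (T1) with clock $t$. Let $z(t)\in X$ satisfy $\dot z=-\nabla F(u,z)+O(a)$ with $a\in\mathcal N$. Then $z$ converges, $|\nabla F|\in L^1\cap L^2$, and $|F-c|\lesssim|\nabla F|+e^{-\alpha t}$ for some $c\in K_u$ and $\alpha>0$.*

*Proof.* Each $d_j(u)$ is exponentially small or bounded below. So Lemma 2.3 gives $|\nabla F|\in L^1$, and $z$ converges. Lemma 2.2 gives, after enlarging $a$,
$$\frac d{dt}\arctan(F-c_j)\le-\frac{|\nabla F|^2}{2(1+(F-c_j)^2)}+C(a+a^2).$$
Hence each $F-c_j$ has a limit in $[-\infty,\infty]$. Since $\liminf|\nabla F|=0$, Lemma 2.1 shows that $F-c\to0$ for some $c$ among the $c_j$. The displayed inequality then gives $|\nabla F|\in L^2$. Each $c_j-c$ is exponentially small or bounded away from zero, so Lemma 2.1 also gives the last assertion. ∎

**Definition 3.** A *problem* over a tame field $K=K_u$, whose clock we call $t$, consists of a $C^1$ curve $z(t)\in\mathbb R^n$ and a definable $C^2$ potential $F(u,z)$, defined for all $z$. It is of one of two kinds.

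- *Exact:* $K$ is closed under differentiation, and $\dot z=-\nabla F(u,z)$.
- *Perturbed:* $z$ is bounded, and $\dot z=-\nabla F(u,z)+O(a)$ with $a\in\mathcal N$.

In an exact problem, every positive germ is *moderate* and only the zero germ is *negligible*. In a perturbed problem, $g$ is moderate if $\log g=o(t)$, and negligible if $g=O(e^{-\alpha t})$ for some $\alpha>0$.

An *extension* is a tame field $K'=K_v\supset K$ such that $v$ is a definable function of $(u,z)$, $\mathcal N\subset\mathcal N'$, and each positive element of $K'$ is an element of $K$ times a moderate element.

**The size of a normal coordinate.**

**Proposition 3.3.** *Fix a problem and an extension $K_0=K_v$ in which $\dot g/g\in K_0+\mathcal N_0$ for all moderate $g$. Let $y$ be a non-negligible $C^1$ curve satisfying*
$$\dot y=-\nabla W(v,y)+O(a_0|y|)+O(a), \tag{3}$$
*where $W$ is definable and $C^2$ and $a_0\in\mathcal N_0$. In the exact case assume $a=0$. In the perturbed case assume that $a\in\mathcal N$ and $y$ is bounded. Then there is a moderate $g\in K_0$ for which one of the following holds.*

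*(A) The curve $y/g$ solves a perturbed problem over $K_0$ and has a nonzero limit.*

*(B) The germ $r=|y|/g$ is moderate, $K_1=K_{(v,r)}$ is tame of greater rank than $K_0$, and $\mathcal N_0\subset\mathcal N_1$. The direction $\theta=y/|y|$ solves a perturbed problem over $K_1$, and*
$$\dot r/r=\gamma+O(|\dot\theta|+a_1),\qquad a_1\in\mathcal N_1.$$
*Moreover, either*

- *(B1) $\psi_1=\psi_0$, $\gamma\in K_0$, and $\gamma r/g'\in\mathcal N_1$ whenever $g'\in K_0$ and $r/g'\to0$; or*
- *(B2) $\psi_1/\psi_0$ is a real power of $r$, and $\gamma$ is a constant multiple of $\psi_1$.*

*Proof.* In this proof $t$ denotes the clock of $K_0$, and $a$ denotes various nonnegative members of $\mathcal N_0$. In the perturbed case put $\lambda_*=\log\ell$, with $\ell\in K$ as in (T2). The error in (3) is then $O(a(|y|+e^{-\varepsilon\lambda_*}))$ for some $\varepsilon>0$.

If $g\in K_0$ is moderate and $\dot g/g=k+O(a)$ with $k\in K_0$, then $y/g$ satisfies an equation of the same form, with potential $W(v,gy)/g^2+k|y|^2/2$.

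*Step 1: normalization.* Choose a basis $\lambda_1,\dots,\lambda_d$ for the logarithms of $K_0$, with $\lambda_j\to+\infty$ and $\lambda_{j+1}=o(\lambda_j)$. Include $\lambda_*$ in the perturbed case. Then $\lambda_d\asymp t$. Put $\lambda_0=\infty$ and $\lambda_{d+1}=1$.

For $j=1,2,\dots$, examine $\limsup\log|y|/\lambda_j$. If it is a real number $l$ and $j\le d$, replace $y$ by $e^{-l\lambda_j}y$ and continue. In the perturbed case $l=0$ up to and including $\lambda_*$, so only moderate factors are removed. If the upper limit is finite at $j=d+1$, then (A) holds by Lemma 3.2.

Otherwise we stop at an index $i$ where the upper limit is $\pm\infty$. Write $r=|y|$ and $\rho=\log r$. With the same sign, define the annuli
$$A_L(t)=\{r>0:\ L\lambda_i\le\pm\rho\le\lambda_{i-1}/L\}.$$
The trajectory is eventually below the upper edge of each $A_L$. If the lower edge $h$ is positive, then $r/h$ is unbounded above along the trajectory.

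The phrase *on the annulus* means uniformly on $A_L(t)$, for some $L$ and all large $t$. Increasing $L$ preserves such an estimate together with its constants.

*Step 2: estimates on the annulus.* Each positive $g\in K_0$ has $|\log g|\lesssim\lambda_i$ or $|\log g|\gtrsim\lambda_{i-1}$. Hence $|\log(r/g)|\ge|\rho|/2$ on the annulus, and the annulus avoids any given thin set of pairs $(v,r)$. Preparation now gives the following for definable $f(v,r)$, with $\alpha>0$ independent of $L$.

- (F1) On the annulus, either $f=0$, or $f$ is $C^2$ of constant sign and $|f|\asymp gr^l$ with $g\in K_0$. In the second case, either $|\log|f||\gtrsim|\rho|$, or $l=0$ and $\log g=O(\lambda_i)$. Also $|\partial_\rho f|\lesssim|f|$, as one sees by preparing $\partial_\rho f/f$ and integrating over a unit interval in $\rho$.
- (F2) One of $|f|\asymp1$, $|f|\lesssim e^{-\alpha L}$ and $|f|\gtrsim e^{\alpha L}$ holds. Further, either $f$ is *small*, meaning $O(e^{-\alpha t})$, or for each $\varepsilon>0$ we have $|f|\ge e^{-\varepsilon t}$ on the annulus. In the latter case $|f|\gtrsim1$ if $i\le d$, and $|f|\gtrsim e^{-C|\rho|}$ if $i=d+1$.
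- (F3) If $f$ is bounded, then $|\partial_\rho f|\lesssim\delta:=e^{-\alpha|\rho|}$ and $|\partial_vf\cdot\dot v|\le a$.

For the first bound in (F3), apply (F1) to the bounded function $\partial_\rho f$. Absence of logarithms excludes $l=0$. For the second bound, apply Lemma 2.2 with $\delta$ as the state variable, and then (T1).

For bounded definable $C^1$ functions $G(v,r,\theta)$, with $\theta$ on the sphere, Lemma 2.2 and (F3) give
$$|\partial_\rho G|\lesssim\delta(1+|\nabla G|),\qquad|\partial_vG\cdot\dot v|\le a(1+|\nabla G|). \tag{4}$$

Even when $G$ is unbounded, $|\partial_\rho G|\lesssim|G|+|\nabla G|$ on the annulus. To see this, choose a definable $\theta(v,r)$ at which the ratio of the two sides is at least half its supremum, or at least $e^{|\rho|}$ if the supremum is infinite. By (2) and (F1), the ratio at this point is bounded.

Put $F=W(v,r\theta)/r^2$. While the trajectory is in the annulus,
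$$\dot\theta=-\nabla F+O(a),\qquad\dot\rho=-2F-\partial_\rho F+O(a).$$
For definable $c(v,r)$, put $\beta_c=2c+\partial_\rho c$. The preceding estimate, applied to $F-c$, gives
$$|\dot\rho+\beta_c|\lesssim|F-c|+|\nabla F|+a. \tag{5}$$

*Step 3: the trajectory eventually stays in every annulus.* First suppose the lower edge is zero. This occurs only in the exact case, with $i=1$ and the minus sign, and then $r$ is smaller than every positive element of $K_0$. Let $w=\nabla W(v,0)$. The Hessian of $W$ on the unit ball is bounded by an element of $K_0$. If $w\ne0$, then $y/|w|$ tends to zero while its derivative is $-w/|w|+o(1)+O(a)$. This is impossible, since $w/|w|$ converges. So $w=0$, and Gronwall's inequality shows that $y$ has no zeros.

Otherwise the lower edge is $h=e^{\vartheta\lambda}$, where $(\vartheta,\lambda)=(L,\lambda_i)$ for the plus sign and $(-1/L,\lambda_{i-1})$ for the minus sign. If $\lambda=1$, set $\mu=b=0$. If not, the hypothesis on moderate elements, or (T2) when $\lambda=\lambda_*$, gives
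$$\dot\lambda=\mu+b,\qquad 1\lesssim\mu\in K_0,\qquad\int(|b|+b^2/\mu)<\infty.$$

Take the $c_j$ of Lemma 2.1 for $F$ on the sphere. Put $\beta_j=\beta_{c_j}$ and $\sigma_j=|\beta_j|+\mu$. Call $j$ *active* if $\sigma_j$ is not small. For active $j$ define the continuous function
$$G_j=\begin{cases}(F-c_j)/\sigma_j,&r\ge h,\\[2pt]\big[W/h^2+\tfrac12\vartheta\mu(r^2/h^2-1)-c_j(v,h)\big]/\sigma_j(v,h),&r\le h.\end{cases}$$
We estimate its derivative where $|G_j|<2$, omitting the index.

For $r\ge h$, substitute $F=c+\sigma G$ and use (4). For large $L$ this gives
$$\dot\rho=-\beta+O\big(\sigma|G|+\delta\sigma(1+|\nabla G|)+a\big), \tag{6}$$
$$\dot G\le-\tfrac12\sigma|\nabla G|^2+C\delta\sigma+C(a+a^2/\sigma). \tag{7}$$
The last term is integrable for large $L$, by (F2).

For $r\le h$, the variable $y/h$ has velocity $-\sigma\nabla G+O(a+|b|)$, where $\sigma=\sigma(v,h)\gtrsim1+\mu$. Lemma 2.2 gives $\dot G\le C_L(a+(a^2+b^2)/\sigma)$, which is integrable.

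Set $\eta=L^{-2}$. By Lemma 2.1,
$$|\nabla G_j|\gtrsim\min_k|G_j-(c_k-c_j)/\sigma_j|\qquad(r\ge h).$$
By (F2), the right side is $\gtrsim\eta$ when $\eta\le|G_j|\le2\eta$. Since $\delta\le e^{-\alpha L}$, the derivative $\dot G_j$ has an integrable upper bound on these two bands, for large $L$. So at late times $G_j$ crosses neither band upward. It follows that eventually $|G_j|\ge\eta$ throughout, or $|G_j|\le2\eta$ throughout.

Suppose the first alternative holds for every active $j$. At a time with $r\ge h$, choose $j$ with $|F-c_j|\lesssim|\nabla F|$. Then $\sigma_j$ is small or $\sigma_j\lesssim L^2|\nabla F|$. By (5),
$$|\dot\rho|+\mu\lesssim L^2|\nabla F|+a.$$
By (F3), each function $e_k(v,r)$ of Lemma 2.3 has time derivative $O(a+\delta L^2|\nabla F|)$. Choose $\varepsilon$ small and then $L$ large. By (F2), that lemma applies on every late interval where $r\ge h$, with a uniform bound. So $\log(r/h)$ has uniformly bounded variation on these intervals. This contradicts the unboundedness of $r/h$.

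Thus $|G_j|\le2\eta$ eventually for some active $j$. We claim that $|\beta+\vartheta\mu|\gtrsim\sigma/L$. This is clear if $\mu=0$, and otherwise follows by applying (F2) to $\beta/\mu$. In particular $\beta+\vartheta\mu$ has constant sign.

On any late interval where $r\ge h$, (7) gives
$$\int\sigma|\nabla G|^2\lesssim1+\int\delta\sigma. \tag{8}$$
By (6), the increment of $\log(r/h)$ over that interval is
$$-(1+O(1/L))\int(\beta+\vartheta\mu)+O(1). \tag{9}$$
So $\log(r/h)$ is monotone up to a bounded error, and excursions that begin and end at $r=h$ have bounded height. Since $r/h$ is unbounded, eventually $r>h$.

*Step 4: the new field.* By Step 3 and (F1), the curve $(v,r)$ is non-oscillating, $r$ is moderate, and $K_1=K_{(v,r)}$ has greater rank than $K_0$.

Repeat the argument of Step 3 with $\mu=\vartheta=0$, using only the first formula for $G_j$ and using $\rho$ in place of $\log(r/h)$. The first alternative now contradicts $|\rho|\to\infty$. We obtain an active index for which (6)–(9) hold with $\sigma=|\beta|$.

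Put $\tau=\int\sigma$. Over any late interval, the increment of $|\rho|$ lies between $\frac12\Delta\tau-C$ and $2\Delta\tau+C$. Consequently
$$\int\delta\sigma<\infty,\qquad\int\sigma|\nabla G|^2<\infty,\qquad\delta|\dot\rho|\lesssim\delta\sigma(1+|\nabla G|)+a. \tag{10}$$
We cannot have $\sigma\gtrsim e^{\alpha|\rho|}$, since $\tau$ would blow up in finite time. There are two cases.

- If $i\le d$, then (F1) and (F2) give $\sigma\asymp g_0\in K_0$ with $\log g_0=o(|\rho|)$. Also $|\rho|/t\to\infty$. So (10) gives $\delta\dot\rho\in\mathcal N_0$, and we keep the same clock.
- If $i=d+1$, then $|\rho|=o(t)$, which forces $\sigma\asymp e^{-l|\rho|}$ with $l>0$. Integrating $dt=d\tau/\sigma$ gives $t\asymp e^{l|\rho|}$. Take $\psi_1=e^{-l|\rho|}\asymp1/t$. Then $\mathcal N_1$ consists of the germs with $\int a^2t^{1+\alpha}dt<\infty$ for some $\alpha>0$. It contains $\mathcal N_0$ and, by (10), $\delta\dot\rho$.

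In both cases (F3) gives (T1) for $K_1$. Apply Lemma 3.2 to $\theta$ in the clock $s_1$. Together with (5), it gives $c\in K_1$ such that
$$\dot\rho=-\beta_c+O(|\dot\theta|+a_1),$$
where the error is in $L^1\cap L^2$ for that clock.

In the second case $|\rho|\asymp s_1$, so $-\beta_c/\psi_1$ has a finite nonzero limit $\gamma_0$. The convergence is exponentially fast in $s_1$. This gives (B2), and (T2) holds with $\ell_1=r^{1/\gamma_0}$.

In the first case (T2) is inherited from $K_0$. Comparing integrals gives $|\beta_c|\asymp\sigma\asymp g_0$, so $|\partial_\rho\beta_c|\lesssim g_0\delta$ by (F3). Let $\gamma\in K_0$ be the value of $-\beta_c$ at the edge $|\rho|=\lambda_{i-1}/L$, or its limit there if $i=1$. Then $|\beta_c+\gamma|\lesssim g_0\delta$, which is exponentially small. If $r/g'\to0$, then $r/g'\lesssim e^{-|\rho|/2}$, so $\gamma r/g'$ is exponentially small too. This gives (B1).

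Finally, extend $F$ off the sphere, constantly along rays near it and with a semialgebraic $C^2$ cutoff. This exhibits $\theta$ as the solution of a perturbed problem. ∎

**The induction.** We will need to transfer logarithmic derivatives from one field to another. The next notion serves this purpose.

**Definition 4.** An extension $K'$ is *readable at radius $h$* if, for each moderate $g\in K'$, there are definable functions $G,H$ and $a\in\mathcal N'$ such that
$$G(u,\xi)\asymp g,\qquad|H(u,\xi)-\dot g/g|\le a\qquad\text{uniformly for }|\xi-z|\le h. \tag{11}$$

The elements satisfying (11) are closed under products and real powers. By (T1), they include all $g\asymp1$.

**Lemma 3.4.** *In a perturbed problem, let $K'$ be readable at a moderate radius, and suppose $z-q$ is negligible for some $q\in K'^n$. For any $C,\varepsilon>0$, (11) holds at radius $Ce^{-\varepsilon t}$ with $G,H$ independent of $u$ and with $H$ bounded.*

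*Proof.* Replacing $g$ by $1/g$, assume $g$ is bounded. The element $H(u,q)\in K'$ has integral $o(t)$, so it tends to zero. We may therefore truncate $G$ and $H$ to make them bounded.

The pointwise limit $G_\infty(\xi)=\lim_tG(u(t),\xi)$ is definable, by the Marker–Steinhorn theorem [16]. Consider the supremum of the distances from points of its graph, over a large fixed ball, to the graph of $G(u(t),\cdot)$. This is an element of $K$. It tends to zero by total boundedness, so it is exponentially small.

Thus $G_\infty(\xi)$ is exponentially close to $G(u,\xi')$ for some $\xi'$ exponentially close to $\xi$. The same holds for $H$. These errors preserve (11), because $g$ and the original radius are moderate. ∎

**Proposition 3.5.** *(a) In a perturbed problem there are an extension $K'$, readable at some moderate radius, a vector $q\in K'^n$, and $\varepsilon>0$ such that $\ell^\varepsilon(z-q)$ tends to zero and has derivative in $\mathcal N'$.*

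*(b) In an exact problem, $(u,z)$ is non-oscillating and $K_{(u,z)}$ is tame.*

*Proof.* Fix $D$ such that $(u,z)$ is a definable function of a curve in $\mathbb R^D$. All fields constructed below have rank at most $D$. We prove (a) by downward induction on the rank of $K$, and then (b) by the same argument. Suppose the conclusion fails.

Define an *enclosure* to be a triple $(K',q,h)$ such that:

- $K'$ is an extension containing a moderate element that tends to infinity;
- $q\in K'^n$, and $h\in K'$ is moderate, and bounded in the perturbed case;
- $(z-q)/h$ tends to zero and has derivative in $\mathcal N'$;
- $K'$ is readable at radius $h$.

We prove the following by induction on $m$, starting from the empty set.

*Claim. Given an enclosure of radius $h_*$ and a definable family $Z_u\subset\mathbb R^n$ of dimension at most $m$, there is an enclosure with $h\lesssim h_*$ and $h\lesssim\operatorname{dist}(z,Z_u)$.*

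Finite unions can be treated one set at a time. Partition $Z$ according to the coordinate $m$-plane onto which its tangent space projects with largest Jacobian, and apply cell decomposition. We may then assume that $Z_u$ is the graph of a $C^2$ map $\varphi(u,\xi')$, defined for $(u,\xi')$ in an open set $\Omega$, with $\partial_{\xi'}\varphi$ bounded. In the perturbed case we may also assume that the $Z_u$ lie in a fixed ball. Let $E$ be an orthonormal frame of the normal space, obtained by Gram–Schmidt.

Suppose no enclosure works. For any enclosure, the element $\operatorname{dist}(q,Z_u)/h$ has a limit. So every enclosure with $h\lesssim h_*$ satisfies
$$\operatorname{dist}(z,Z_u)=o(h). \tag{12}$$

*Step 1: the projection is tame.* Take finitely many definable functions $f$ on $Z$, including the entries of $E$ and $\partial_{\xi'}\varphi$. View them as functions of $(u,\xi')$ and apply Lemma 2.4, with $B\supset\partial\Omega$. Remove from the closure of $Z_u$ the graph over $\Omega_u\setminus B_u$. What remains has dimension less than $m$. By induction there is an enclosure $(K',q,h)$, with $h\lesssim h_*$, for which this remainder is at distance $\gtrsim h$ from $z$. We call this enclosure *adapted* to the chosen functions.

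By (12) and the slope bound, $Z_u$ is near $z$ a graph over a ball of radius $\asymp h$, with second derivatives $O(1/h)$. Shrink $h$ by a constant factor. The implicit function theorem shows that, for $|\xi-z|\le2h$, the nearest point $\pi(u,\xi)\in Z_u$ is unique and $C^1$, with
$$|\partial_\xi\pi|\lesssim1,\qquad|\nabla(f\circ\pi)|\lesssim|f\circ\pi|/h. \tag{13}$$

Put $p=\pi(u,z)$. By (13), $f\circ\pi$ vanishes everywhere or nowhere on this ball. In the second case, the ratio $f(u,\pi(u,q+h\zeta))/f(u,\pi(u,q))$ is bounded for $|\zeta|<1$ and has bounded $\zeta$-gradient. Apply Lemma 2.2 to it and put $\zeta=(z-q)/h$. In both cases we get
$$f(u,p)=f(u,\pi(u,q))\,R,\qquad R\to1,\qquad\dot R\in\mathcal N'. \tag{14}$$
Taking indicator functions shows that $(u,p)$ is non-oscillating. Let $K_0=K_{(u,p)}$.

From now on, always include among the chosen functions a basis for the logarithms of $K_0$ that contains a basis for the moderate ones. By (14), each positive element of $K_0$ is $\asymp$ an element of $K'$. The converse holds by (11) at $\xi=p$.

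Hence the clocks of all adapted enclosures have the same order, namely that of the slowest unbounded logarithm in $K_0$. The ratio of two clock rates is $\asymp$ an element of $K_0$, so it must be $\asymp1$. All these enclosures therefore share one class $\mathcal N'$, which we call $\mathcal N_0$.

By (14), bounded elements of $K_0$ have derivatives in $\mathcal N_0$, and moderate elements satisfy (11) at the radius of an adapted enclosure. Evaluating $H$ at $p$ gives $\dot g/g\in K_0+\mathcal N_0$ for moderate $g\in K_0$.

The element $\ell'$ is moderate, because $K'$ has a moderate element tending to infinity. Choose $\ell_0\in K_0$ with $\ell_0\asymp\ell'$, and write $\dot\ell_0/\ell_0\in\psi_0+\mathcal N_0$ with $\psi_0\in K_0$. Then $\int\psi_0=s'+O(1)$, so $\psi_0\asymp\psi'$. Thus $K_0$ is tame, and it is a readable extension.

*Step 2: the normal equation.* Write $z=p+Ey$, so that $|y|=\operatorname{dist}(z,Z_u)$. The normal velocity of $p$ is
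$$\nu=E^T\dot p=E^T(0,\partial_u\varphi\cdot\dot u).$$
Therefore
$$\dot y=-\nabla_yF(u,p+Ey)-\nu+\dot E^TEy+O(a),$$
with $a=0$ in the exact case. Here $|\dot E|\in\mathcal N_0$. In the exact case $\nu$ has entries in $K_0$, and we add $\nu\cdot y$ to the potential. In the perturbed case $|\nu|\in\mathcal N$, by Lemma 2.2 applied to $\varphi$. So $y$ satisfies (3).

Suppose $y$ is negligible, as it is when $m=n$. In the exact case $z=p$, and (b) holds. In the perturbed case, (T2) shows that $\ell^{2\varepsilon}y$ solves a perturbed problem over $K_0$ for small $\varepsilon$. By Lemma 3.2, its derivative is square integrable in the clock $s_0$. Multiplying by $\ell^{-\varepsilon}E$ shows that $\ell^\varepsilon(z-p)$ has derivative in $\mathcal N_0$, so (a) holds. Since we assumed that the conclusion fails, $y$ is not negligible.

*Step 3: a smaller enclosure.* Apply Proposition 3.3. In case (A) put $K_1=K_0$ and $h_1=g$. In case (B) put $h_1=|y|$. Then $h_1\asymp|y|$, and $z_1=y/h_1$ solves a perturbed problem over $K_1$.

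The field $K_1$ contains a moderate element tending to infinity. So $\ell_1$ is moderate and, if the original problem is perturbed, $K_1$ has greater rank than $K$. Part (a) is therefore available for $z_1$, and gives $K_2$, $q_1$ and $\varepsilon$. Set
$$q=p+h_1Eq_1,\qquad h=h_1\ell_1^{-\varepsilon}.$$
Then $K_2$ is an extension for the original problem, and $h$ is moderate. Also $(z-q)/h=E\ell_1^\varepsilon(z_1-q_1)$ tends to zero with derivative in $\mathcal N_2$.

It remains to check readability at radius $h$. Replace $z$ by a point $\xi$ with $|\xi-z|\le h$ in the formulas for $p$, $E$ and $y$. By (13), $y$ changes by $O(h)$. Each $f\in K_0$ changes by a relative amount $O(h/h_f)$, where $h_f$ is the radius of an enclosure adapted to $f$. Here $h_f$ is $\asymp$ an element of $K_0$, and $|y|=o(h_f)$. It follows that $h_1$, $\psi_1$ and (in case (B)) $r$ change by relative amounts $O(\ell_1^{-\varepsilon})$, and that $z_1$ changes by $O(\ell_1^{-\varepsilon})$.

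Every moderate element of $K_2$ is a product of real powers of elements of the following three kinds.

1. *Moderate elements of $K_0$.* These satisfy (11) by Step 1.
2. *The element $r$, in case (B).* Take $G$ to be $r$ evaluated at $\xi$. Since $\dot z_1\in\mathcal N_2$, we have $\dot r/r\in\gamma+\mathcal N_2$, and we take $H$ to be $\gamma$ evaluated at $\xi$. In case (B1), the change in $\gamma$ is $O(|\gamma||y|/h_\gamma)$, which lies in $\mathcal N_1$ by (B1). In case (B2) it is $O(\psi_1\ell_1^{-\varepsilon})$, which also lies in $\mathcal N_1$.
3. *Elements that are moderate for the problem solved by $z_1$.* Apply Lemma 3.4 to that problem. Use $G(z_1)$ and $\psi_1H(z_1)$, with $z_1$ and $\psi_1$ evaluated at $\xi$. Since $H$ is bounded, the additional error is $O(\psi_1\ell_1^{-\varepsilon})$.

So $(K_2,q,h)$ is an enclosure with $h=o(|y|)$ and $h\lesssim h_*$. This contradicts (12) and proves the Claim.

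*Step 4: the first enclosure.* Take $K_0=K$ and $E=I$. Let $p$ be the constant $0$ in the exact case, and the constant $\lim z$ in the perturbed case. Then $y=z-p$ satisfies (3).

The field $K$ is readable at every radius, with $H$ independent of $\xi$. Indeed, in the exact case it is closed under differentiation, and in the perturbed case its moderate elements are $\asymp1$. In the perturbed case $y\to0$, so case (A) cannot occur, and case (B) supplies a moderate element tending to infinity. Steps 2 and 3 thus apply, with the elements of $K_0$ now independent of $\xi$, and they produce an enclosure.

The Claim, applied to this enclosure and to $Z_u=\mathbb R^n$, is absurd. This contradiction proves the proposition. ∎

*Proof of Theorem 3.1.* The field $K_t$ is tame and closed under differentiation. Suppose the same holds for $K_{(t,x_1,\dots,x_{i-1})}$. Then $x_i$ solves an exact problem over this field, so $K_{(t,x_1,\dots,x_i)}$ is tame by Proposition 3.5(b). It is closed under differentiation, since by (1) the velocity of its generating curve is a definable function of that curve. Induction on $i$ finishes the proof. ∎

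## 4. Decidability of several qualitative properties of gradient cascades

In this section a *trajectory* is a maximal forward solution $x:[t_0,T)\to\mathbb R^n$ of (1), from any initial time and state.

**Theorem 4.1.** *For gradient cascades whose potentials are polynomials with rational coefficients, the following properties are decidable.*

*(a) Boundedness: every trajectory is bounded.*

*(b) Forward completeness: every trajectory has $T=\infty$.*

*(c) Global attractivity: every trajectory has $T=\infty$ and tends to $0$.*

*(d) Eventual collision avoidance: every trajectory satisfies $x(t)\notin S$ for all $t$ close enough to $T$, where $S$ is a given semialgebraic set defined over $\mathbb Q$.*

*(e) Global asymptotic stability of the origin, when the potentials do not depend on $t$.*

*(f) Existence of controller gains: some $c\in P$ achieves a given conjunction of (a)–(e). Here the potentials also depend polynomially on a real vector $c$, and $P$ is a given semialgebraic set defined over $\mathbb Q$.*

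*Moreover, fix the block sizes, the degrees and $S$. Then the real coefficient vectors for which any one of (a)–(e) holds form a semialgebraic set.*

*Proof.* In a Hardy field, write $f\preccurlyeq g$ for $f=O(g)$ and $f\prec g$ for $f=o(g)$. A *system* is a finite conjunction of relations $=,\ne,\le,<,\preccurlyeq,\prec$ between differential polynomials. We use the following results of [4, Introduction, Corollaries 1–4].

1. An algorithm decides whether a system over $\mathbb Q$ has a solution in some Hardy field.
2. If a system depends polynomially on real parameters, the parameters for which it has such a solution form a semialgebraic set.
3. A system over $\mathbb R$ that is solvable in some Hardy field is solvable in every maximal Hardy field. All maximal Hardy fields are models of one complete, recursively axiomatized theory [3, 16.6.3], which is therefore decidable.

Write (1) as $\dot x=f(t,x)$, and consider the system
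$$\tau'>0,\qquad\xi'=\tau'f(\tau,\xi),\qquad1\prec\tau^2+|\xi|^2. \tag{15}$$
A Hardy field solution of (15) parametrizes a solution of (1), in increasing time, for which $(t,x)$ leaves every compact set. It therefore parametrizes the end of a trajectory.

Conversely, the end of every trajectory arises in this way. If $T=\infty$, take $\tau=t$ and apply Theorem 3.1. If $T<\infty$, then $|x|\to\infty$, and we take $\tau=T-1/t$. The curve $\xi=x\circ\tau$ solves the cascade with potentials $t^{-2}V_i(T-1/t,\cdot)$, so Theorem 3.1 applies again.

(a) An unbounded germ in a Hardy field tends to $\pm\infty$. So (a) fails exactly when (15) is solvable together with $1\prec|\xi|^2$.

(b) This fails exactly when (15) is solvable together with $\tau\preccurlyeq1$.

(c) This fails exactly when (15) is solvable together with $1\preccurlyeq|\xi|^2$.

(d) By Theorem 3.1, a trajectory that meets $S$ at times arbitrarily close to $T$ eventually stays in $S$. So (d) fails exactly when (15) is solvable together with $\xi\in S$. This condition is a finite disjunction of systems.

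Facts 1 and 2 now give decidability and semialgebraicity for (a)–(d).

(e) Global asymptotic stability is (c) together with local asymptotic stability. An equilibrium of a cascade at the origin is locally asymptotically stable exactly when this is true of each isolated block $\dot x_i=-\nabla V_i(0,\dots,0,x_i)$ [20]. For a gradient system, this holds exactly when the origin is an isolated critical point and a strict local minimum of the potential; see the argument in [1, Section III]. These are first-order conditions on the coefficients over the real field, so Tarski's theorem applies.

(f) The constants of a maximal Hardy field are the real numbers, and they are defined by $c'=0$. By the reductions above and fact 3, statement (f) is a first-order sentence about such a field. It is therefore decidable. ∎

**Remark 4.1.** Problem (a) is NP-hard already for a single quartic potential. The reduction in [1] uses the vector field $-\nabla V(x)+x$ with $V$ quartic, and this is a gradient field.

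## 5. Undecidability of boundedness for nearly Euclidean metrics

One might attribute Theorem 4.1(a), for a single block, to the presence of an explicit function that decreases along trajectories. The next theorem shows that this is not enough, even when the velocity is almost exactly the negative gradient.

**Theorem 5.1.** *Fix a rational $\varepsilon\in(0,1)$. On $\mathbb R^{2+n}$, with coordinates $x=(s,z,y)$, let*
$$V=z^2(1+s^2)(3s^2z^2-8sz+6).$$
*Consider symmetric matrices $M(x)$ of rational functions over $\mathbb Q$, without real poles, such that $\|M(x)-I\|\le\varepsilon$ everywhere. No algorithm decides, given $n$ and such an $M$, whether all trajectories of $\dot x=-M(x)\nabla V(x)$ are bounded.*

*Proof.* By [19], no algorithm decides global asymptotic stability of a homogeneous polynomial vector field $g$ on $\mathbb R^n$ with rational coefficients. Given $g$ of degree $d\ge1$, put $G=g/(C(1+|y|^2)^d)$, with $C$ rational and large enough that $|G|\le1$. Its flow $\Phi_\tau$ is complete and has the same oriented orbits as $g$. Define
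$$b=\frac\varepsilon2\,\frac{|y|^2-1}{|y|^2+1},\qquad A=\frac\varepsilon2\,\frac{s\,G(y)}{1+s^2},\qquad M=\begin{pmatrix}1&b&A^T\\b&1&bA^T\\A&bA&I\end{pmatrix}.$$
Then $\|M-I\|\le\varepsilon$. We claim that all trajectories are bounded exactly when $g$ is globally asymptotically stable.

The equations are $\dot s=-V_s-bV_z$, $\dot z=-bV_s-V_z$ and $\dot y=A\dot s$. Hence each trajectory satisfies
$$y=\Phi_{\tau(s)}(y_*),\qquad\tau(s)=\tfrac\varepsilon4\log(1+s^2),$$
for a constant $y_*$.

Put $\omega=sz$ and $\Pi(\omega)=\omega^2(3\omega^2-8\omega+6)$. Then $\Pi\ge0$ and $\Pi'=12\omega(\omega-1)^2$. For $s\ne0$ we have $V=(1+s^{-2})\Pi(\omega)$, and so
$$\dot\omega=-(1+s^{-2})(s^2+z^2+2b\omega)\,\Pi'+\frac{2\Pi}{s^2}\Big(b+\frac\omega{s^2}\Big). \tag{16}$$

Suppose $g$ is globally asymptotically stable. Along any trajectory $V$ is nonincreasing, and $V\ge\frac23z^2(1+s^2)$. So $z$ and $\omega$ are bounded. When $|s|$ is large, $|y|\le\frac12$, so $b\le-3\varepsilon/10$. For $\omega<0$ we also have $\Pi\le|\omega||\Pi'|$. Thus, for large $|s|$, (16) shows that $\omega$ moves monotonically toward zero, and that
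$$|\dot\omega|\gtrsim s^2|\Pi'|+\Pi/s^2\gtrsim|\dot s|.$$
So $s$ changes by a bounded amount on every interval where $|s|$ is large. Hence $s$ is bounded, and so is $y$.

Now suppose $g$ is not globally asymptotically stable. Then some $y_*$ satisfies $|\Phi_\tau(y_*)|\ge1$ for all $\tau\ge0$. Otherwise, by compactness, all orbits from the sphere of radius $2$ would enter the open unit ball before leaving some fixed ball. Homogeneity and iteration would then give global asymptotic stability.

Start at $s=z=1$ and $y=\Phi_{\tau(1)}(y_*)$. Then $b\ge0$ at all times, and (16) gives $\dot\omega>0$ whenever $\omega=1$. The trajectory thus stays in the closed set $\{\omega\ge1\}$, which contains no critical point of $V$. Since $\dot V\le-(1-\varepsilon)|\nabla V|^2$, it cannot be bounded. ∎

## 6. Conclusions and open problems

Boundedness of trajectories is decidable, and has a semialgebraic criterion, on the class of gradient systems for which [1] proved it NP-hard. The same holds for polynomial gradient cascades, and global asymptotic stability is decidable for the time-invariant ones. An arbitrarily small uniform perturbation of the metric destroys the decidability of boundedness.

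The main question left open is the complexity of these problems, since our algorithms come with no running time bound. Our method describes only the ends of individual trajectories. It therefore does not decide inclusion of a given ball in a region of attraction, local collision avoidance, or Lyapunov stability of a cascade. For applications in optimization, it would also be useful to know whether boundedness of *almost every* gradient trajectory is decidable.
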